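# Indirect Rate Distortion Functions with Side Information and Several Encoders: A Rate Loss for Multivariate Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one encoder, jointly Gaussian random variables and square-error distortion, the indirect rate distortion function (RDF) is the same whether or not the encoder knows the decoder's side information. We prove that this property can fail with three or more encoders, even for a single decoder and a scalar target. For an explicit Gaussian model with $k+1$ encoders, we fix $k$ of the rates and determine both RDFs of the remaining encoder exactly in a high-resolution limit. When the fixed rates are equal, the RDFs differ by $\frac{k-1}{2}\log\frac{\Delta}{\Delta-\Delta^-}$, where $\Delta^-$ is the distortion floor set by those rates. The loss of this encoder is therefore unbounded already for three encoders with two-dimensional observations. In the same limit, the minimum sum rates differ by $0.377$ bit for three encoders, and at suitable rates the minimum distortions differ by a factor of at least $k/(1+\ln k)$. The lower bounds hold for arbitrary codes at finite resolution. The loss persists on an open set of nonsingular covariance matrices, and it occurs in vector Gaussian CEO models. The case of two encoders remains open.

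## I. Introduction

The rate distortion function (RDF) of Shannon [1] is the least rate at which a source can be described with a prescribed fidelity. In the indirect problem of Dobrushin and Tsybakov [2], the encoder has only a measurement of the source. In the problem of Wyner and Ziv [3], the decoder has side information that the encoder lacks.

Wyner [4] showed that, for a Gaussian pair with square-error distortion, nothing is lost by withholding the side information from the encoder. Indirect Gaussian versions were studied in [5], [6], [7]. Stylianou, Gkagkos and Charalambous [8] established the same property for multivariate Gaussian indirect problems by constructing optimal test channel realizations. It extends to certain non-Gaussian side information [9]. For direct coding of an arbitrary source under square error, the loss is at most half a bit per dimension [10].

The applications named in [8] include multiterminal compression and distributed estimation, where several sensors encode separately. Gastpar [11] gave inner and outer bounds for such problems with decoder side information. Whenever Gaussian test channels are optimal, as in [12], [13], [14], the no-loss property carries over (Remark 1). Encoder side information is known to help in Gaussian problems with two differently informed decoders [15]. To our knowledge, no loss has been shown for a jointly Gaussian problem with one decoder and square-error distortion. Showing one requires a sharp converse against all codes. This includes structured codes [16], [17], which can outperform Gaussian test channels; see [18] for approximate converses.

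This paper shows that a loss does occur with three encoders, and computes it exactly in a high-resolution limit. We derive lower bounds for both positions of the side information, construct lattice realizations that meet them in the limit, and obtain a water-filling solution.

### A. Problem Statement and Discussion

Let $(X,S_0,\dots,S_k,Y)$ be zero-mean jointly Gaussian random vectors, repeated independently over time. Encoder $i$ observes $S_i^n$ and sends a message $M_i$ from a finite set $\mathcal M_i$. The decoder computes $\widehat X^n$ from $(M_0,\dots,M_k,Y^n)$. As in [8], a switch $A$ controls the encoders' access to $Y^n$.

*Switch $A$ Open.* Each $M_i$ is a function of $S_i^n$.

*Switch $A$ Closed.* Each $M_i$ is a function of $(S_i^n,Y^n)$.

A vector $\mathbf R=(R_0,\dots,R_k)$ is achievable at distortion $\Delta$ if, for every $\epsilon>0$, some code satisfies
$$\tfrac1n\log|\mathcal M_i|\le R_i+\epsilon\quad(0\le i\le k),\qquad \tfrac1n\mathbb E\|X^n-\widehat X^n\|^2\le\Delta+\epsilon .$$
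The sets of achievable vectors are $\mathcal R_{\rm op}(\Delta)\subseteq\mathcal R_{\rm cl}(\Delta)$. Shared randomness independent of the source enlarges neither set, because one can fix a realization whose distortion is at most the average.

For fixed $R_1,\dots,R_k$, the RDFs of encoder 0 are
$$R_{\rm op}(\Delta)\triangleq\inf\{R_0:\mathbf R\in\mathcal R_{\rm op}(\Delta)\},\qquad R_{\rm cl}(\Delta)\triangleq\inf\{R_0:\mathbf R\in\mathcal R_{\rm cl}(\Delta)\}.$$
For $k=0$, these are the two RDFs shown to be equal in [8].

**Remark 1.** Consider Gaussian realizations $Z_i=H_iS_i+G_iY+W_i$ with independent noises $W_i$. Deleting the terms $G_iY$ changes no mutual information conditioned on $Y$, and does not change $\mathbb E(X|Z_0,\dots,Z_k,Y)$. Hence the Gaussian quantize-and-bin region is the same for both positions of the switch.

We study the following model. For $a,b>0$ and $i=1,\dots,k$, take independent scalar random variables
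$$U_i,V_i\sim\mathcal N(0,a),\qquad E_i\sim\mathcal N(0,1),\qquad N_0\sim\mathcal N(0,b).$$
With $X_i\triangleq V_i+E_i$, define
$$\begin{aligned}
&X=\sum_{i=1}^kX_i,\qquad S_0=(U_1,\dots,U_k),\qquad S_i=(V_i,E_i),\\
&Y=(Y_0,\dots,Y_k),\qquad Y_0=\sum_{i=1}^kU_i+N_0,\qquad Y_i=U_i-V_i .
\end{aligned}\tag{1}$$
Thus encoder 0 sees each $V_i$ with an offset $Y_i$ that is known to the decoder. The decoder also has a coarse measurement of $\sum_iV_i$. The observations $S_0,\dots,S_k$ are mutually independent.

### B. Notation

Logarithms are natural unless bits are specified, and $t^+=\max\{t,0\}$. Sums with no stated range run over $1,\dots,k$. We write $U=(U_1,\dots,U_k)$, $V=(V_1,\dots,V_k)$, and
$$\Delta^-\triangleq\sum_ie^{-2R_i},\qquad g(x)\triangleq-\tfrac12\log(1-e^{-2x}),\quad x>0.$$
By Lemma 1 below, no distortion below $\Delta^-$ is achievable in model (1), whatever the value of $R_0$.

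In Sections II and III, each source symbol stands for its block of $n$ samples. Entropies, mutual informations, variances and mean-square errors are divided by $n$.

### C. Main Contribution and Organisation

The *high-resolution limit* is any limit, with $k$ fixed, in which
$$\Delta\to0,\qquad b\to\infty,\qquad a/b\to\infty.\tag{2}$$

**Theorem 1.** *Consider model (1). Fix $q_1,\dots,q_k>0$ with $q\triangleq\sum_iq_i<1$, and let $R_i=\frac12\log\frac1{q_i\Delta}$ for $i\geq 1$, so that $q=\Delta^-/\Delta$. The following hold in the limit (2).*

*(a) With the switch closed,*
$$R_{\rm cl}(\Delta)-\tfrac12\log b\;\longrightarrow\;\tfrac12\log\frac q{1-q}.$$

*(b) With the switch open,*
$$R_{\rm op}(\Delta)-\tfrac12\log b\;\longrightarrow\;\tfrac12\sum_i\log\frac{u_i}{u_i-1}-\tfrac12\log p,$$
*where*
$$u_i=\max\Big\{p,\ \tfrac12+\sqrt{\tfrac14+\xi/q_i}\Big\},\tag{3}$$
*and $p>1$, $\xi>0$ are chosen such that*
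$$\sum_iq_iu_i=1,\qquad \sum_i\Big(\frac{q_i}{\xi}-\frac1{p(p-1)}\Big)^+=\frac1p.\tag{4}$$

*(c) If $k\ge2$, then $R_{\rm op}(\Delta)-R_{\rm cl}(\Delta)$ has a strictly positive limit. For any $k\ge1$, if $q_1=\dots=q_k$, the limit is*
$$\frac{k-1}2\log\frac1{1-q}=\frac{k-1}2\log\frac{\Delta}{\Delta-\Delta^-}.\tag{5}$$

Taking $k=2$ and $q$ close to 1 gives an arbitrarily large loss with three encoders, each observing two coordinates.

Section II proves lower bounds for finite $a$, $b$ and $\Delta$. Section III constructs the test channel realizations. Section IV proves Theorem 1 and computes the losses in sum rate and in distortion. Section V extends the loss to nonsingular covariance matrices and to the CEO model.

## II. Lower Bounds on the RDFs

For $0<\Delta<1$, define
$$\gamma=\Delta^{1/(k+1)},\qquad v=\Big(\frac2a+\frac1b\Big)^{-1},\qquad \delta=\tfrac12\log\frac1{1-\gamma},$$
$$\alpha=\delta+\tfrac12\log\Big(1+\frac{b+2k}a\Big),\qquad \beta=\tfrac12\log\Big(1+\frac2v\Big).$$
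In the limit (2), $\gamma,\delta,\alpha,\beta\to0$ and $v/b\to1$.

**Theorem 2.** *Consider model (1) with $a,b>0$ and $0<\Delta<1$.*

*(a) If $\mathbf R\in\mathcal R_{\rm cl}(\Delta)$, then*
$$\Delta\ge(1-\gamma)\Big(1+\frac{ve^{-2R_0}}{1+\gamma}\Big)\sum_ie^{-2R_i}.\tag{6}$$

*(b) If $\mathbf R\in\mathcal R_{\rm op}(\Delta)$, then there are $x_1,\dots,x_k\ge0$ with $\sum_ie^{2(x_i-R_i)}\le\Delta$ such that*
$$R_0\ge\tfrac12\log\Big(1+\frac v{1+\gamma}\Big)-\min_ix_i+\sum_ig(x_i+\alpha)-\delta-k\beta.\tag{7}$$

The proof uses two standard facts [20, Ch. 2], stated with our normalization.

**Proposition 1.** *Let $T$ be a random vector in $\mathbb R^n$ with finite second moment.*

*(a) If a function of $C$ estimates $T$ with mean-square error at most $d$, then $h(T|C)\le\frac12\log(2\pi ed)$. If also $N\sim\mathcal N(0,sI_n)$ is independent of $(T,T',C)$, where $T'$ is arbitrary, then*
$$I(T';T+N|C)\le h(T+N|C)-h(N)\le\tfrac12\log(1+d/s).$$

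*(b) (Entropy power inequality.) Let $T'\in\mathbb R^n$ have finite second moment. If $T$ and $T'$ are conditionally independent given $C$ and have finite conditional entropies, then*
$$e^{2h(T\pm T'|C)}\ge e^{2h(T|C)}+e^{2h(T'|C)}.$$

For the rest of this section, fix a code with $\log|\mathcal M_i|\le nR_i$ and distortion at most $\Delta$. It suffices to prove Theorem 2 for such a code. Indeed, the numbers $x_i$ below lie in $[0,R_i]$ and the bounds are continuous, so the slack $\epsilon$ can be removed along a subsequence.

Every differential entropy below is finite. It is that of a nondegenerate conditionally Gaussian vector, further conditioned on messages with finitely many values.

First, we bound what each message reveals about $(V,Y)$. The argument is the rate decomposition used for the Gaussian CEO problem [13].

**Lemma 1.** *For either position of the switch, there are $x_i\in[0,R_i]$, $1\le i\le k$, such that*
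$$I(V,Y;M_i)\le x_i,\qquad\sum_ie^{2(x_i-R_i)}\le\Delta.$$

*Proof.* Let $D_i\le1$ be the minimum mean-square error of $E_i$ given $(V,Y,M_i)$. Since $U$ is a function of $(V,Y)$, so is $M_0$. Given $(V,Y)$, the pairs $(E_i,M_i)$ are independent. The minimum mean-square error of $X$ given $(V,Y)$ and all the messages is therefore $\sum_iD_i$, so $\sum_iD_i\le\Delta$. By Proposition 1(a),
$$R_i\ge I(V,Y;M_i)+I(E_i;M_i|V,Y)\ge I(V,Y;M_i)-\tfrac12\log D_i .$$
Take $x_i=R_i+\frac12\log D_i$. ∎

The model is symmetric in the indices $1,\dots,k$, so assume $x_1=\min_ix_i$. Introduce noises $N_j\sim\mathcal N(0,\gamma^jI_n)$, $1\le j\le k$, independent of each other and of the source. Put
$$Q_j=X_j+N_j,\qquad L_j=(M_j,Q_j),\qquad O_j=(S_1,\dots,S_{j-1},L_{j+1},\dots,L_k).$$
The noise levels decrease with $j$, so $O_j$ describes every summand other than $X_j$ more accurately than $Q_j$ describes $X_j$.

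**Lemma 2.** *For either position of the switch and every $j$,*
$$h(Q_j|Y,M_0,M_j,O_j)\le h(N_j)+\delta.$$

*Proof.* The conditioning variables determine all the messages, and hence $\widehat X$. They therefore determine
$$\widehat X-\sum_{l<j}X_l-\sum_{l>j}Q_l=X_j+(\widehat X-X)-\sum_{l>j}N_l.$$
Since $\Delta=\gamma^{k+1}$, this estimates $X_j$ with mean-square error at most $\sum_{l=j+1}^{k+1}\gamma^l\le\gamma^{j+1}/(1-\gamma)$. Apply Proposition 1(a) with $s=\gamma^j$. ∎

The next lemma is the main step, and the only one that needs the switch to be open. It shows that encoder 0 spends a separate part of its rate on each of the other encoders. Define
$$\phi_j\triangleq H(M_0|Y,S_1,\dots,S_j,L_{j+1},\dots,L_k),\qquad0\le j\le k.$$

**Lemma 3.** *If the switch is open, then $\phi_{j-1}-\phi_j\ge g(x_j+\alpha)-\beta$ for $j=1,\dots,k$.*

*Proof.* Let $B_j$ consist of $M_0$, $O_j$ and all components of $Y$ except $Y_j$. Because the switch is open, $(U_j,B_j)$ is a function of $U$, $N_0$ and the pairs $(S_l,N_l)$ with $1\le l\le k$, $l\ne j$. On the other hand, $(V_j,L_j)$ is a function of $(S_j,N_j)$. Thus
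$$(U_j,B_j)\ \text{is independent of}\ (V_j,L_j).\tag{8}$$
Apply Proposition 1(b) to $Y_j=U_j-V_j$ given $(B_j,L_j)$, and divide by $e^{2h(Y_j|B_j,L_j)}$. This gives
$$e^{-2I(U_j;Y_j|B_j,L_j)}+e^{-2I(V_j;Y_j|B_j,L_j)}\le1.\tag{9}$$
We bound the two mutual informations from above.

*The first mutual information.* By (8), $I(U_j;Q_j|B_j,M_j)=0$. The chain rule gives
$$I(U_j;Y_j|B_j,L_j)=I(U_j;Y_j|B_j,M_j)+I(U_j;Q_j|Y_j,B_j,M_j).$$
The last term is at most $\delta$ by Lemma 2 and Proposition 1(a), because $(Y_j,B_j,M_j)$ is the same collection as $(Y,M_0,M_j,O_j)$. By (8), the other term equals $h(Y_j|B_j,M_j)-h(V_j|M_j)$.

With $l$ ranging over $1,\dots,k$, the variable $B_j$ determines
$$Y_0-\sum_{l\ne j}Y_l-\sum_{l<j}V_l-\sum_{l>j}Q_l=U_j+N_0-\sum_{l>j}(E_l+N_l).$$
This estimates $Y_j$ with mean-square error at most $a+b+2k$. Also, $h(V_j|M_j)\ge\frac12\log(2\pi ea)-x_j$ by Lemma 1. Hence
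$$I(U_j;Y_j|B_j,L_j)\le x_j+\alpha.\tag{10}$$

*The second mutual information.* By the chain rule,
$$I(V_j;Y_j|B_j,L_j)\le I(V_j;Y,O_j|L_j)+I(S_j;M_0|Y,O_j,L_j).$$
The last term equals $\phi_{j-1}-\phi_j$, because once $S_j$ is known, $L_j$ adds only the independent noise $N_j$.

For the other term, $(Y,O_j)$ is a function of the pair $(V_j-U_j,\,V_j+N_0)$ and of the variables $(U_l,S_l,N_l)$, $1\le l\le k$, $l\ne j$. The latter are independent of $(U_j,S_j,N_j,N_0)$ and can be dropped. The pair has a sufficient statistic $V_j+N'$, where $N'$ is white Gaussian noise, independent of $(V_j,L_j)$, with variance $(1/a+1/b)^{-1}\ge v$. Since $Q_j$ estimates $V_j$ with mean-square error $1+\gamma^j\le2$, Proposition 1(a) bounds this term by $\beta$. Hence
$$I(V_j;Y_j|B_j,L_j)\le\phi_{j-1}-\phi_j+\beta.\tag{11}$$

Substituting (10) and (11) in (9) proves the lemma. ∎

*Proof of Theorem 2.* Let $C=(Y,S_2,\dots,S_k)$. We record three facts.

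(i) The information in $C$ about $V_1$ consists of $V_1-U_1$ and $V_1+N_0$. Given $C$, the block $V_1$ is therefore white Gaussian with variance $v$. Moreover, $Q_1-V_1=E_1+N_1$ has variance $1+\gamma$ and is independent of $(V_1,C,M_0)$.

(ii) The variables $E_2,\dots,E_k$ are independent of $(V,Y,M_1)$, and $M_0$ is a function of $(V,Y)$. Hence
$$I(V_1,C,M_0;M_1)=I(V,Y;M_1)\le x_1.$$

(iii) The variable $O_1$ is a function of $C$ and $(N_2,\dots,N_k)$, and these noises are independent of $(Q_1,C,M_0,M_1)$. Replacing $(Y,O_1)$ by $C$ therefore cannot increase the conditional entropies of $Q_1$ used below.

(a) We follow Oohama's one-helper argument [12]. By (i), $h(V_1|C,M_0)\ge\frac12\log(2\pi ev)-R_0$. Proposition 1(b) then gives the first inequality in
$$\begin{aligned}
\tfrac12\log\Big(1+\frac{ve^{-2R_0}}{1+\gamma}\Big)&\le I(V_1;Q_1|C,M_0)\\
&\le I(V_1;M_1|C,M_0)+I(V_1;Q_1|C,M_0,M_1)\\
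&\le x_1+\delta.
\end{aligned}$$
The last inequality uses (ii), (iii) and Lemma 2. Lemma 1 gives $e^{2x_1}\sum_ie^{-2R_i}\le\Delta$, and (6) follows.

(b) We have
$$R_0\ge H(M_0|Y,M_1,O_1)=I(M_0;Q_1|Y,M_1,O_1)+\phi_0.$$
Summing Lemma 3 over $j$ and using $\phi_k\ge0$ gives $\phi_0\ge\sum_jg(x_j+\alpha)-k\beta$. By Lemma 2 and (i)–(iii),
$$\begin{aligned}
I(M_0;Q_1|Y,M_1,O_1)&\ge h(Q_1|C,M_1)-h(N_1)-\delta\\
&\ge I(V_1;Q_1|C,M_1)-\delta\\
&\ge I(V_1;Q_1|C)-I(V_1;M_1|C)-\delta\\
&\ge\tfrac12\log\Big(1+\frac v{1+\gamma}\Big)-x_1-\delta.
\end{aligned}$$
Adding the two bounds proves (7). ∎

## III. Test Channel Realizations

By Remark 1, Gaussian realizations cannot exhibit the loss. We use realizations on blocks, built from lattices. The auxiliary variables in this section are unrelated to those of Section II.

For a lattice $\Lambda\subset\mathbb R^n$, let $\mathcal V$ be its Voronoi cell. Let $[t]\in\mathcal V$ denote $t$ modulo $\Lambda$, so that $t-[t]\in\Lambda$.

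**Proposition 2** ([21, Theorem 2]). *For every $p>0$ there is a sequence of lattices $\Lambda\subset\mathbb R^n$ with the following properties as $n\to\infty$.*

*(a) $\operatorname{vol}(\mathcal V)^{2/n}\to2\pi ep$.*

*(b) The second moment per dimension of the uniform distribution on $\mathcal V$ tends to $p$.*

*(c) For each fixed $s<p$, the $\mathcal N(0,sI_n)$ probability of $\mathcal V$ tends to 1.*

The next lemma is a block form of the Wyner–Ziv coding theorem.

**Lemma 4.** *Suppose that, for each $n$, random vectors $Z_0,\dots,Z_k$ are generated from the respective blocks $S_0,\dots,S_k$ by independent test channels, and that:*

*(i) $I(S_i;Z_i)$ is bounded in $n$, and $\limsup_n I(S_i;Z_i|Y)\le R_i$;*

*(ii) a function $\psi(Z_0,\dots,Z_k,Y)$ equals $X+N$ with probability tending to 1, where $\limsup_n\frac1n\mathbb E\|N\|^2\le\Delta$.*

*Then $\mathbf R\in\mathcal R_{\rm op}(\Delta)$. If the hypotheses hold with $(S_i,Y)$ in place of $S_i$, then $\mathbf R\in\mathcal R_{\rm cl}(\Delta)$.*

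*Proof.* Take $c>\frac1n\mathbb E\|X\|^2$ and project $\psi$ onto the ball of radius $\sqrt{nc}$. If $X$ lies in this ball and $\psi=X+N$, the error is at most $\|N\|$. The complementary event has vanishing probability, and on it the squared error per sample is at most $2c+2\|X\|^2/n$. By the Cauchy–Schwarz inequality, the projected estimate has distortion at most $\Delta+o(1)$.

We use the strong functional representation lemma [22, Theorem 1 and its proof]. For a pair $(S,Z)$ whose unnormalized mutual information is $\iota<\infty$ bits, it provides a variable $\Omega$ independent of $S$ and an integer-valued function $J$ of $(S,\Omega)$. The variable $Z$ is realized as a function of $(J,\Omega)$, and $J$ has entropy at most $\iota+\log_2(\iota+1)+4$ bits.

Apply this to each test channel, with independent variables $\Omega_i$ as shared randomness. Since $I(J_i;Y|\Omega_i)=I(J_i,\Omega_i;Y)\ge I(Z_i;Y)$,
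$$H(J_i|\Omega_i,Y)\le I(S_i;Z_i)-I(Z_i;Y)+o(1)=I(S_i;Z_i|Y)+o(1).$$
Fix a large $n$ and repeat over many blocks. Slepian–Wolf binning [23] at any rate above $H(J_i|\Omega_i,Y)$ conveys the indices $J_i$ with vanishing error probability. The estimate is bounded, so binning errors contribute vanishing distortion. Finally, fix the shared randomness. ∎

### A. Realization with Side Information at the Encoders and Decoder

With the switch closed, encoders 0 and $i$ both know $V_i$ and can quantize it identically. This use of a common component follows Wagner, Kelly and Altuğ [19]. Encoder 0 sends only the sum of the quantized values, and each of the other encoders corrects its own part of the quantization error.

**Theorem 3.** *Consider model (1). Let $p>0$ and $D_i>0$ with $\sum_iD_i\le\Delta$. Then $\mathcal R_{\rm cl}(\Delta)$ contains the vector*
$$R_0=\tfrac12\log\Big(k+1+\frac bp\Big),\qquad R_i=\tfrac12\log\Big(1+\frac{1+p}{D_i}\Big),\quad 1\le i\le k.$$

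*Proof.* Take the lattices of Proposition 2. If $d$ is uniform on $\mathcal V$ and independent of $V_i$, then $[V_i+d]$ is uniform on $\mathcal V$. The $V_i$ have the same law, so there is a fixed $d$ for which every $W_i\triangleq[V_i+d]$ has second moment per dimension at most $p+o(1)$.

With independent noises $N_i\sim\mathcal N(0,D_iI_n)$, set
$$Z_0=\sum_i(V_i+d-W_i)\in\Lambda,\qquad Z_i=E_i+W_i+N_i .$$
Encoder 0 can form $Z_0$ because $V_i=U_i-Y_i$. The decoder forms
$$Z_0-kd+\sum_iZ_i=X+\sum_iN_i .$$
Since $E_i$ and $W_i$ are independent, Proposition 1(a) gives $I(S_i,Y;Z_i)\le R_i+o(1)$ for $i\ge1$.

For encoder 0, let $W'$ be uniform on $\mathcal V$ and independent of everything else. Then
$$H(Z_0|Y)=h(Z_0+W'|Y)-\tfrac1n\log\operatorname{vol}(\mathcal V).$$
Subtracting $kd+Y_0-\sum_iY_i$ from $Z_0+W'$ leaves $W'-N_0-\sum_iW_i$. These terms are independent, with total variance at most $b+(k+1)p+o(1)$. Hence $H(Z_0|Y)\le R_0+o(1)$. The same calculation without $Y$ shows that $H(Z_0)$ is bounded. Apply Lemma 4. ∎

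Only encoder 0 uses the side information in this realization.

### B. Realization with Side Information Only at the Decoder

With the switch open, we use modulo-lattice descriptions in the manner of Krithivasan and Pradhan [17]. Besides the sum, encoder 0 now describes the position of each $U_i$ within a lattice cell.

**Theorem 4.** *Consider model (1). Let $p,w_i,D_i>0$ and $0<\tau_i\le1$ satisfy $\sum_iD_i\le\Delta$ and $\tau_i+w_i+D_i<p$ for every $i$. Then $\mathcal R_{\rm op}(\Delta)$ contains the vector*
$$R_0=\tfrac12\log\frac{b+\sum_iw_i}p+\tfrac12\sum_i\log\frac p{w_i},\qquad R_i=\tfrac12\log\frac p{\tau_iD_i},\quad 1\le i\le k.$$

*Proof.* Take the lattices of Proposition 2. For $s<p$, let $\Gamma_s$ be the law $\mathcal N(0,sI_n)$ conditioned on $\mathcal V$. It has mean zero by the symmetry of $\mathcal V$. By Proposition 2(c), its total variation distance from $\mathcal N(0,sI_n)$ vanishes. By uniform integrability, its second moment per dimension tends to $s$. Evaluating the expected logarithm of its density then shows that its entropy tends to $\frac12\log(2\pi es)$.

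Take independent noises $N_i\sim\Gamma_{D_i}$, $G_i\sim\Gamma_{w_i}$ and $N_i'\sim\mathcal N(0,\tau_i(1-\tau_i)I_n)$. Put $\widehat E_i=(1-\tau_i)E_i+N_i'$. Then $E_i-\widehat E_i\sim\mathcal N(0,\tau_iI_n)$ and $I(E_i;\widehat E_i)=\frac12\log(1/\tau_i)$. The realization is
$$Z_i=\big(\widehat E_i,\,[X_i+N_i]\big),$$
$$Z_0=\Big([U_1+G_1],\dots,[U_{k-1}+G_{k-1}],\ \sum_i(U_i+G_i)\Big).$$

*Distortion.* From $Z_0$ the decoder also obtains $[U_k+G_k]$ by subtraction. For every $i$ it computes
$$T_i\triangleq\big[\,[X_i+N_i]-[U_i+G_i]+Y_i-\widehat E_i\,\big]=\big[E_i-\widehat E_i+N_i-G_i\big].$$
The law of the vector in the last bracket is within vanishing total variation distance of $\mathcal N(0,(\tau_i+D_i+w_i)I_n)$. With probability tending to 1, this vector lies in $\mathcal V$ for every $i$. On that event,
$$\sum_i(U_i+G_i)+\sum_i(T_i+\widehat E_i-Y_i)=X+\sum_iN_i.$$
This verifies hypothesis (ii) of Lemma 4.

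*Rates.* For fixed $t$, the map $z\mapsto[t+z]$ is a volume-preserving bijection of $\mathcal V$. The two components of $Z_i$ are conditionally independent given $S_i$. Hence, for $i\ge1$,
$$I(S_i;Z_i|Y)\le I(S_i;Z_i)\le I(E_i;\widehat E_i)+\tfrac1n\log\operatorname{vol}(\mathcal V)-h(N_i)=R_i+o(1).$$

For fixed $U$, the map $(G_1,\dots,G_k)\mapsto Z_0$ is injective on $\mathcal V^k$ and piecewise affine with unit Jacobian. Thus $h(Z_0|U,Y)=\sum_ih(G_i)$. The last component of $Z_0$ differs from $Y_0$ by $\sum_iG_i-N_0$, so
$$h(Z_0|Y)\le\tfrac{k-1}2\log(2\pi ep)+\tfrac12\log\Big(2\pi e\big(b+\textstyle\sum_iw_i\big)\Big)+o(1).$$
Therefore $I(S_0;Z_0|Y)\le R_0+o(1)$. Replacing $b$ by $ka$ bounds $I(S_0;Z_0)$. Apply Lemma 4. ∎

## IV. Characterizations of the RDFs via Water-Filling Solutions

We now show that the bounds of Sections II and III meet in the limit (2). For $u\in[1,\infty)^k$, define
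$$\Phi(u)\triangleq\tfrac12\sum_i\log\frac{u_i}{u_i-1}-\tfrac12\log\min_iu_i,$$
with $\Phi(u)=\infty$ if some $u_i=1$. This function is continuous with values in $(-\infty,\infty]$.

**Lemma 5.** *Let $q_i>0$ and $q=\sum_iq_i<1$. The minimum $\Phi^*$ of $\Phi$ subject to $\sum_iq_iu_i\le1$ is attained at the point given by (3) and (4), and $p=\min_iu_i$ there. If $k\ge2$, then $\Phi^*>\frac12\log\frac q{1-q}$. If the $q_i$ are equal, then $\Phi^*=\frac12\log\frac q{(1-q)^k}$.*

*Proof.* The feasible set is compact and contains points with all $u_i>1$. The minimum is therefore finite and attained at such a point. Equivalently, we minimize the strictly convex function
$$\sum_i\log\frac{u_i}{u_i-1}-\log p$$
subject to $p\le u_i$ and $\sum_iq_iu_i\le1$. This problem is strictly feasible, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. With multipliers $\lambda,\mu_i\ge0$, they are
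$$\lambda q_i=\frac1{u_i(u_i-1)}+\mu_i,\qquad\sum_i\mu_i=\frac1p,$$
$$\mu_i(u_i-p)=0,\qquad\lambda\Big(1-\sum_iq_iu_i\Big)=0.$$
They force $\lambda>0$ and $p=\min_iu_i$. With $\xi=1/\lambda$, they are equivalent to (3) and (4).

If $u_m=p$, then
$$\Phi(u)=-\tfrac12\log(p-1)+\tfrac12\sum_{i\ne m}\log\frac{u_i}{u_i-1}.$$
Since $p\le1/q$, the first term is at least $\frac12\log\frac q{1-q}$. The sum is positive if $k\ge2$. For equal $q_i$, uniqueness and symmetry give $u_i=1/q$. ∎

*Proof of Theorem 1.* (a) Inequality (6) reads
$$\frac1q\ge(1-\gamma)\Big(1+\frac{ve^{-2R_0}}{1+\gamma}\Big).$$
Since $\gamma\to0$ and $v/b\to1$, this gives the lower bound. For the upper bound, apply Theorem 3 with
$$1+p=\frac{1-\Delta}q,\qquad D_i=\frac{(1+p)q_i\Delta}{1-q_i\Delta}.$$
For small $\Delta$, these choices are admissible and give the prescribed $R_1,\dots,R_k$. Moreover, $p\to(1-q)/q$.

(b) Given $x$ from Theorem 2(b), put $u_i'=e^{2(x_i+\alpha)}$. Then $\sum_iq_iu_i'\le e^{2\alpha}$, and (7) implies
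$$R_0-\tfrac12\log b\ge\Phi(u')-o(1).$$
The vectors $u'$ stay in a compact set, and all their limit points are feasible in Lemma 5. The lower limit is therefore at least $\Phi^*$.

Conversely, let $u$ be the minimizer. Apply Theorem 4 with
$$p=\min_iu_i,\qquad\tau_i=p/u_i,\qquad D_i=q_iu_i\Delta,\qquad w_i=p-\tau_i-2D_i.$$
For small $\Delta$, these choices are admissible and give the prescribed $R_1,\dots,R_k$. Since $p/w_i\to u_i/(u_i-1)$, we obtain $R_0-\frac12\log b\to\Phi^*$.

(c) This follows from (a), (b) and Lemma 5. ∎

For fixed $k$, the loss (5) is large only near $\Delta^-$, where a small increase of the other rates reduces it considerably. The next result shows that a loss remains when all the rates are optimized, and that it is large away from $\Delta^-$ when $k$ is large.

**Corollary 1.** *Consider model (1) with $k\ge2$.*

*(a) (Sum rate.) In the limit (2), the minimum of $R_0+\dots+R_k$ over $\mathcal R_{\rm op}(\Delta)$ exceeds its minimum over $\mathcal R_{\rm cl}(\Delta)$ by an amount tending to*
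$$\tfrac12\log\frac{(2k-1)^{2k-1}}{k^{2k}}.$$
*This is $\frac12\log_2\frac{27}{16}\approx0.377$ bit for $k=2$, and $k-O(\log k)$ bits for large $k$.*

*(b) (Distortion.) Fix $0<q<1$. Let $R_0=\frac12\log\frac{bq}{(1-q)^k}$, and let $R_1=\dots=R_k$, $b$ and $a/b$ tend to infinity. The ratio of the minimum distortions with the switch open and closed tends to*
$$\frac1{q+(1-q)^k}.$$
*This is $4/3$ for $k=2$ and $q=\frac12$. It is at least $k/(1+\log k)$ for $q=(\log k)/k$.*

*(c) (Exponential separation.) Let $b=2k$ and $R_1=\dots=R_k=\frac12\log(1+2k/\Delta)$. For all sufficiently large $a$ and small $\Delta$,*
$$R_{\rm cl}(\Delta)\le\tfrac12\log_2(3k+1)\ \text{bits},\qquad R_{\rm op}(\Delta)>\tfrac k2\ \text{bits}.$$

*Proof.* (a) Let $\rho=\frac12\log b+\frac k2\log\frac k\Delta$. With the switch closed, put $z=ve^{-2R_0}/(1+\gamma)$. By (6) and the arithmetic–geometric mean inequality,
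$$\sum_{i=0}^kR_i-\rho\ge\tfrac12\log\frac{(1+z)^k}z-o(1)\ge\tfrac12\log\frac{k^k}{(k-1)^{k-1}}-o(1).$$

With the switch open, the same inequality gives $\sum_iR_i\ge\sum_ix_i+\frac k2\log\frac k\Delta$. Add (7) and use $\min_ix_i\le\frac1k\sum_ix_i$ to obtain
$$\begin{aligned}
\sum_{i=0}^kR_i-\rho&\ge\min_{x>0}\{(k-1)x+kg(x)\}-o(1)\\
&=\tfrac12\log\frac{(2k-1)^{2k-1}}{k^k(k-1)^{k-1}}-o(1).
\end{aligned}$$
The error terms do not depend on the rates. Theorem 1 with equal $q_i$ attains the first bound at $q=\frac{k-1}k$ and the second at $q=\frac{k-1}{2k-1}$. Subtract the two values.

(b) At distortion $\Delta^-/t$, with $0<t<1$, the limits in Theorem 1 are $\frac12\log\frac t{(1-t)^k}$ for the open switch and $\frac12\log\frac t{1-t}$ for the closed switch. Both are continuous and strictly increasing in $t$. Comparing them with $R_0-\frac12\log b$ shows that the minimum distortions, divided by $\Delta^-$, tend to $1/q$ and $1+(1-q)^k/q$, respectively. For $q=(\log k)/k$, we have $(1-q)^k\le1/k$.

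(c) The first bound is Theorem 3 with $p=1$ and $D_i=\Delta/k$. In Theorem 2(b), the average of the numbers $e^{2x_i}$ is at most $2+\Delta/k$. The function $u\mapsto\log\frac u{u-1}$ is convex and decreasing. Hence, as $a\to\infty$ and $\Delta\to0$,
$$\liminf R_{\rm op}(\Delta)\ge\tfrac k2\log2+\tfrac12\log\frac{k+1/2}{(1+1/k)^k}.$$
The last term is positive for $k\ge2$. ∎

**Remark 2.** With the switch closed, every terminal can subtract conditional means given $Y$. The problem becomes an ordinary Gaussian multiterminal problem without side information. Consider any class of codes for that problem whose performance is unchanged when the observations receive offsets known only to the decoder. Such a class must satisfy (7). Theorem 1 shows that it is strictly suboptimal for $k\ge2$ at sufficiently high resolution.

**Example 1.** Take three encoders, with $k=2$, $a=10^6$, $b=100$ and $\Delta=10^{-9}$. Let $R_1=R_2=\frac12\log(1+2.2/\Delta)$, which is about $15.52$ bits. Use Theorem 2, Theorem 3 with $p=0.1$, and Theorem 4 with $p=1.1$, $\tau_i=1$ and $w_i=0.1-\Delta$. In both realizations take $D_i=\Delta/2$. In bits, this gives
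$$4.97\le R_{\rm cl}(\Delta)\le4.99,\qquad6.67\le R_{\rm op}(\Delta)\le6.72.$$

## V. Nonsingular Sources and Distributed Estimation

The joint covariance matrix in model (1) is singular. We show that the loss does not depend on this degeneracy. We also obtain it in the multi-sensor form of the estimation model of [8, Remark 3].

**Theorem 5.** *Suppose that $\mathbf R\in\mathcal R_{\rm cl}(\Delta)$ and $\mathbf R'\notin\mathcal R_{\rm op}(\Delta')$ in model (1). For every $\epsilon>0$, the statements*
$$\mathbf R+(\epsilon,\dots,\epsilon)\in\mathcal R_{\rm cl}(\Delta+\epsilon),\qquad\mathbf R'\notin\mathcal R_{\rm op}(\Delta')\tag{12}$$
*hold for each of the following:*

*(a) all Gaussian models whose covariance matrix lies in a certain nonempty open set of positive definite matrices, with the dimensions of (1);*

*(b) some Gaussian CEO model $S_i=C_i\mathbf X+\eta_i$, $Y=C_Y\mathbf X+\eta_Y$. Here $\mathbf X\in\mathbb R^{3k+1}$ and all the noises are mutually independent and nonsingular, and the distortion is $\|\mathbf X-\widehat{\mathbf X}\|^2$.*

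*Proof.* We first prove two facts about an arbitrary Gaussian model with joint covariance matrix $K$.

*Monotonicity.* Let $K'\succeq K$. Using shared randomness, the terminals can generate independent $\mathcal N(0,K'-K)$ samples and add the appropriate components to their observations. They then run a code designed for $K'$, and the decoder subtracts the component added to the target. Thus every rate–distortion pair achievable for $K'$ with the switch open is also achievable for $K$.

*Continuity.* Fix a closed-switch code with finite distortion for $K$. For each message tuple, approximate the decoder in $L^2$ by a bounded continuous function of $Y^n$. Next, approximate each encoder in probability by one whose cells have null boundaries under $K$. This is possible because the sets with null boundary form an algebra generating the Borel sets. These changes preserve the rates and alter the distortion arbitrarily little.

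Realize the samples of a model $K'$ as $(K')^{1/2}\Xi_t$, with $\Xi_t$ standard Gaussian. As $K'\to K$, the squared error of the modified code converges almost surely. It is dominated by a constant times $1+\sum_{t=1}^n\|\Xi_t\|^2$. The distortion of this code is therefore continuous at $K$.

(a) Let $K$ be the covariance matrix of (1), and take a closed-switch code with slack $\epsilon/2$. By continuity, the first statement in (12) holds in a neighborhood of $K$. By monotonicity, the second holds for all $K'\succ K$. The intersection of these sets contains a nonempty open set of positive definite matrices.

(b) Let $F=(U,V,E_2,\dots,E_k,N_0)$ and $\mathbf X=(X,\theta F)$, where $\theta>0$ and $\theta^2\mathbb E\|F\|^2<\epsilon/2$. This is an invertible linear image of $(U,V,E_1,\dots,E_k,N_0)$, so every observation in (1) is a linear function of $\mathbf X$.

Take $\mathbf X$ as the target. Estimating $\theta F$ by zero shows that $\mathbf R\in\mathcal R_{\rm cl}(\Delta+\epsilon/2)$. Since $X$ is a coordinate of $\mathbf X$, we still have $\mathbf R'\notin\mathcal R_{\rm op}(\Delta')$. Now add independent white noises of sufficiently small positive variance to all the observations. Continuity and monotonicity give (12). ∎

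**Corollary 2.** *For every $r\ge0$, there are three-encoder models of both kinds in Theorem 5 with the following property. Some rate–distortion pair is achievable with the switch closed, but is not achievable with the switch open even after $R_0$ is increased by $r$.*

*Proof.* By (5), model (1) with $k=2$ and suitable parameters has $\mathbf R\in\mathcal R_{\rm cl}(\Delta)$ with $\mathbf R+(r,0,0)\notin\mathcal R_{\rm op}(\Delta)$. The set of achievable pairs is closed. Hence, for small $\epsilon$, the vector $\mathbf R'=\mathbf R+(r+\epsilon,\epsilon,\epsilon)$ is not in $\mathcal R_{\rm op}(\Delta+\epsilon)$. Apply Theorem 5 with $\Delta'=\Delta+\epsilon$. ∎

## VI. Conclusion

The equality of the Gaussian RDFs with and without encoder side information does not extend to three encoders, even with one decoder and square-error distortion. For model (1), we determined both RDFs in the high-resolution limit, together with the losses in sum rate and distortion. The loss also occurs for nonsingular sources and for conditionally independent sensors.

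The side information helps because it lets different encoders quantize a shared quantity identically. Without it, the entropy power inequality imposes a separate cost for each shared quantity. For $k=1$, the two limits in Theorem 1 coincide. Whether some other Gaussian model with two encoders and one decoder has a loss remains open.

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, 1959.

[2] R. L. Dobrushin and B. S. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[3] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[4] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Information and Control*, vol. 38, 1978.

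[5] H. Yamamoto and K. Itoh, "Source coding theory for multiterminal communication systems with a remote source," *Trans. IECE Japan*, vol. E63, 1980.

[6] S. C. Draper and G. W. Wornell, "Side information aware coding strategies for sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

[7] C. Tian and J. Chen, "Remote vector Gaussian source coding with decoder side information under mutual information and distortion constraints," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] E. Stylianou, M. Gkagkos and C. D. Charalambous, "Indirect rate distortion functions with side information: Structural properties and multivariate Gaussian sources," arXiv:2108.13488.

[9] D. Rebollo-Monedero and B. Girod, "A generalization of the rate-distortion function for Wyner-Ziv coding of noisy sources in the quadratic-Gaussian case," *Proc. Data Compression Conf.*, 2005.

[10] R. Zamir, "The rate loss in the Wyner-Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

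[11] M. Gastpar, "The Wyner-Ziv problem with multiple sources," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[13] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] E. Perron, S. N. Diggavi and E. Telatar, "On the role of encoder side-information in source coding for multiple decoders," *Proc. IEEE Int. Symp. Inf. Theory*, 2006.

[16] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[17] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

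[18] A. B. Wagner, "On distributed compression of linear functions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] A. B. Wagner, B. G. Kelly and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] O. Ordentlich and U. Erez, "A simple proof for the existence of 'good' pairs of nested lattices," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1209.5083.

[22] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[23] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
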